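# LONG TIME BEHAVIOR OF $C^{1,1}$ GRADIENT-LIKE SYSTEMS UNDER NON-INTEGRABLE FORCING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the system $u'=G(u)+g(t)$ in $\mathbb R^n$, where $G$ has a locally Lipschitz derivative and satisfies the angle and comparability conditions with respect to a Kurdyka-Łojasiewicz function. We prove that bounded solutions converge when the decay condition of Huang and Takáč is imposed only on the square of a primitive of $g$ that tends to zero. In particular, it suffices that $|\int_t^\infty g|$ have a non-increasing square integrable majorant, and this condition on the majorant is optimal. The equilibria may be arbitrarily degenerate and the solutions may have infinite length. The proof turns each solution into a curve satisfying a weak angle condition. We also obtain convergence rates, and show that $3/4$ is the critical decay exponent of Brownian forcing for this class of systems.

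*Keywords:* Gradient-like systems, weak angle condition, Kurdyka-Łojasiewicz inequality, oscillating forcing, averaging.

## 1. Introduction

This paper concerns the convergence of the bounded solutions of

$$u'(t)=G(u(t))+g(t),\qquad t\ge0,\quad u(t)\in\Omega\subset\mathbb R^n. \tag{1}$$

The field $G$ is gradient-like: there is a Lyapunov function $F$ such that $G$ and $-\nabla F$ satisfy the angle and comparability conditions of Section 2. Gradient flows and damped second order gradient systems are the standard examples. If $g=0$ and $F$ satisfies a Kurdyka-Łojasiewicz inequality, bounded solutions have finite length and converge [1, 6, 12–15].

For $g\neq0$, the basic result is due to Huang and Takáč [11]. They proved convergence for analytic gradient systems under the condition

$$\sup_{t\ge1}\ t^{1+\delta}\int_t^\infty|g(s)|^2\,ds<\infty\quad\text{for some }\delta>0. \tag{2}$$

Extensions and rates were given by Chill and Jendoubi [7] and Ben Hassen [3]. Huang [10] expressed the mechanism as a weak angle condition, which Tran and Nguyen [18] combined with the Kurdyka-Łojasiewicz inequality.

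These arguments bound the length of $u$. As the case $G=0$ shows, they are therefore confined to integrable forcing. Some cancellation is allowed in stochastic approximation, see Tadić [17] and Benaïm [2], but the integrals of the forcing over windows of unit length must still be $O(t^{-1-\delta})$. None of these results covers a forcing as simple as $t^{-\gamma}\sin t$ with $\gamma\le1$.

Our main result, Theorem 8, shows that much more is true when $DG$ is locally Lipschitz. If $g=e'$ with $e(t)\to0$, **condition (2) is needed only for $|e|^2$ in place of $|g|$**. For such gradient-like fields, with a Kurdyka-Łojasiewicz function $F$, we obtain the following.

- Bounded solutions converge if $|\int_t^\infty g|\le\varepsilon(t)$, where $\varepsilon$ is non-increasing and $\int^\infty\varepsilon^2<\infty$. For every $\varepsilon$ decreasing to zero with $\int^\infty\varepsilon^2=\infty$, convergence can fail for a quartic gradient flow in the plane (Theorem 12).
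- One equation, $y'+|y|y=g$, nearly decides whether a given forcing preserves convergence for all these systems. If $y$ is bounded, it is necessary that $y\to0$ and that $|y|^2$ be integrable. It is sufficient that $y\to0$ and that $|y|^2$ be integrable in the stronger sense of Definition 4 (Theorem 13).
- Brownian forcing of intensity $O(t^{-\gamma})$ preserves convergence for $\gamma>3/4$, and may destroy it for $\gamma=3/4$ (Corollaries 10 and 14). Dereich and Kassing [8] obtained the range $\gamma>1$, which is optimal in their class of drifts, where no differentiability is required.

Near a normally hyperbolic manifold of equilibria, the method of averaging [4] suggests that an oscillation of amplitude $e$ produces a drift of order $|e|^2$. The difficulty is that, at a degenerate equilibrium, eigenvalues of $DG$ tend to zero and change sign along the solution. We show that the angle and comparability conditions force a resolvent estimate for $DG(x)$ at all frequencies above a multiple of $|G(x)|^{1/2}$. This estimate replaces hyperbolicity, and the lower frequencies produce an error that the weak angle condition can absorb.

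Section 2 contains the hypotheses. In Section 3 we construct the change of unknown and prove the convergence result and the rates. Section 4 gives applications and the optimality statements.

## 2. Notations and hypotheses

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$. The letters $c,C$ denote positive constants which may change from line to line. The set $\Omega$ is open. A curve $u$ is called *bounded* if its range lies in a compact subset of $\Omega$, and $\omega[u]$ is the set of its limit points as $t\to\infty$.

**Definition 1.** *Let $F\in C^1(\Omega)$. The fields $G$ and $-\nabla F$ satisfy the angle and comparability conditions if there are $\alpha\in(0,1]$ and $\beta\ge1$ such that, on $\Omega$,*

$$\langle G,-\nabla F\rangle\ge\alpha|G||\nabla F|,\qquad \beta^{-1}|G|\le|\nabla F|\le\beta|G|. \tag{3}$$

*We say that **(H)** holds if, in addition, $G$ is of class $C^1$ and $DG$ is locally Lipschitz.*

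**Definition 2.** *The function $F$ satisfies a Kurdyka-Łojasiewicz inequality at $a\in\Omega$ if*

$$\Theta(|F(x)-F(a)|)\le|\nabla F(x)|,\qquad x\in B(a,\sigma)\subset\Omega, \tag{4}$$

*for some $\sigma>0$ and some continuous non-decreasing $\Theta$ with $\Theta(0)=0$, $\Theta>0$ on $(0,\infty)$ and $\Phi(s):=\int_0^s d\tau/\Theta(\tau)<\infty$. If $\Theta(s)=cs^{1-\theta}$ with $\theta\in(0,1/2]$, we speak of a Łojasiewicz inequality with exponent $\theta$.*

**Definition 3** ([10, 18]). *A locally absolutely continuous curve $w$ satisfies the weak angle condition if, almost everywhere,*

$$\langle w',-\nabla F(w)\rangle\ge c|w'||\nabla F(w)|+M',\qquad C|\nabla F(w)|\ge|w'|+N', \tag{5}$$

*where $M,N$ are absolutely continuous and decrease to zero.*

**Definition 4.** *Put $I_j=[2^j,2^{j+1}]$. We denote by $\mathcal H$ the class of measurable functions $h\ge0$ such that, for some $j_0$,*

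$$\sum_{j\ge j_0}2^{j/2}\|h\|_{L^2(I_j)}<\infty. \tag{6}$$

Functions in $\mathcal H$ are integrable at infinity, by the Cauchy-Schwarz inequality. The class contains every non-increasing integrable function, and it contains $|g|$ whenever (2) holds.

We recall two known results. The first supplies examples, and the second is the statement that we improve.

**Theorem 1** (Łojasiewicz [14]). *A real analytic function satisfies a Łojasiewicz inequality at every point.*

**Theorem 2** (Huang and Takáč [11], see also [7]). *If $G=-\nabla F$ with $F$ real analytic, and $g$ satisfies (2), then every bounded solution of (1) converges.*

## 3. The main results

We study the following more general form of (1):

$$(u-e)'=G(u)+r\quad\text{a.e. on }\mathbb R^+. \tag{7}$$

Here $u$ and $e$ are continuous, $u-e$ is locally absolutely continuous, and $r$ is locally integrable. Equation (1) corresponds to $g=e'+r$. For $v=u-e$, equation (7) reads $v'=G(v+e)+r$, so it also describes a field evaluated at perturbed points.

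We extend $e$ by $e(0)$ for $t<0$ and set

$$e^*(t)=\sup_{0<R\le t/2}\Big(\frac1{2R}\int_{t-R}^{t+R}|e|^2\Big)^{1/2},\qquad \kappa(t,R)=\Big(R\int_{t-R}^{t+R}|e|^2\Big)^{1/2}.$$

The function $\kappa$ is non-decreasing in $R$, and

$$|e(t)|\le e^*(t),\qquad \kappa(t,R)\le\sqrt2\,R\,e^*(t)\quad\text{for }0<R\le t/2. \tag{8}$$

We begin with the resolvent estimate.

**Lemma 3.** *Assume (H), and let $\mathcal K\subset\Omega$ be compact. There is $\Lambda_0$ such that, for all $x\in\mathcal K$, $\xi\in\mathbb R$ and $\zeta\in\mathbb C^n$,*

$$|\xi||\zeta|\le\Lambda_0\big(|(i\xi-DG(x))\zeta|+|G(x)|^{1/2}|\zeta|\big).$$

*Proof.* Let $z$ be a periodic $C^1$ curve in $\Omega$. Write $\|\cdot\|$ for the quadratic mean over a period. The mean of $\langle\nabla F(z),z'\rangle$ is zero, so (3) gives

$$\frac\alpha\beta\|G(z)\|^2\le\operatorname{mean}\,\langle\nabla F(z),z'-G(z)\rangle\le\beta\|G(z)\|\,\|z'-G(z)\|.$$

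Therefore

$$\|z'\|\le(1+\beta^2/\alpha)\,\|z'-G(z)\|. \tag{9}$$

We may assume $\xi\ne0$ and $|\zeta|=1$. Choose $s_0>0$ such that the closed $s_0$-neighborhood of $\mathcal K$ lies in $\Omega$. For $0<s\le s_0$, take $z(t)=x+s\operatorname{Re}(e^{i\xi t}\zeta)$. Then $\|z'\|=s|\xi|/\sqrt2$ and, uniformly in $x\in\mathcal K$,

$$z'-G(z)=s\operatorname{Re}\big(e^{i\xi t}(i\xi-DG(x))\zeta\big)-G(x)+O(s^2).$$

By (9),

$$|\xi|\le C\big(|(i\xi-DG(x))\zeta|+|G(x)|/s+s\big).$$

If $G(x)=0$, let $s\to0$. Otherwise take $s=c|G(x)|^{1/2}$, with $c$ so small that $s\le s_0$ for all $x\in\mathcal K$. $\square$

The next lemma is known in control theory, see [5, 9]. We include its short proof. Our Fourier transform is $\hat k(\xi)=\int e^{-i\xi\tau}k(\tau)\,d\tau$.

**Lemma 4.** *Let $\hat k$ be a scalar rational function which vanishes at infinity, has no real pole, and has a denominator of degree at most $m$. Then $\|k\|_1\le4m\|\hat k\|_\infty$.*

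*Proof.* On $(0,\infty)$, $k$ is a decaying exponential polynomial whose translates span a space of dimension at most $m$. Hence the operator on $L^2(0,\infty)$ with kernel $k(s+t)$ has rank at most $m$. It is obtained from convolution with $k$ by reflection and restriction, so its norm is at most $\|\hat k\|_\infty$. Its singular value decomposition gives

$$k(s+t)=\sum_{i}\sigma_i\varphi_i(s)\overline{\psi_i(t)},\qquad 0<\sigma_i\le\|\hat k\|_\infty,$$

with at most $m$ terms. The unit vectors $\varphi_i,\psi_i$ are exponential polynomials, so the identity holds everywhere. Taking $s=t$ gives $\int_0^\infty|k(2s)|\,ds\le m\|\hat k\|_\infty$. The negative half-line is treated in the same way. $\square$

We now solve the linearized equation $Z'=B(e+Z)$ approximately, with control of the dependence on $B$.

**Lemma 5.** *There is a $C^1$ map $Z(t,p)\in\mathbb R^n$, defined for $t\in\mathbb R$ and $p=(B,\mu)\in\mathbb R^{n\times n}\times(0,\infty)$, with the following property. Suppose that $t\ge2/\mu$ and*

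$$|\xi||\zeta|\le\Lambda\big(|(i\xi-B)\zeta|+\mu|\zeta|\big)\quad\text{for all }\xi\in\mathbb R,\ \zeta\in\mathbb C^n. \tag{10}$$

*Then, at the point $(t,p)$,*

$$|Z|\le Ce^*(t),\qquad|\partial_pZ|\le C\kappa(t,1/\mu),\qquad|\partial_tZ-B(e+Z)|\le C\mu^2\kappa(t,1/\mu), \tag{11}$$

*where $C$ depends only on $n$ and $\Lambda$.*

*Proof.* **Step 1: construction.** Put

$$T=i\xi-B,\qquad T^*=-i\xi-B^{\mathsf T},\qquad S=(TT^*+\mu^2)^{-1},\qquad P=T^*S.$$

The entries of $S$ and $P$ are rational in $\xi$. Their common denominator $\det(TT^*+\mu^2)$ has degree $2n$ and no real zero. At infinity, $S=O(\xi^{-2})$ and $P=O(\xi^{-1})$.

Define matrix kernels by $\hat\Gamma=P$ and $\hat\Sigma=\mu^2S$. They are real, because replacing $\xi$ by $-\xi$ conjugates the entries. By the residue formula, they are smooth in $(\tau,p)$ up to $\tau=0$ on each half-line. They and their derivatives decay exponentially, locally uniformly in $p$. The kernel $\Sigma$ is continuous at $0$.

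Since $TP=I-\mu^2S$, we have $\Gamma'-B\Gamma=\delta_0I-\Sigma$, where $\delta_0$ is the Dirac mass. Hence

$$k:=\Gamma'-\delta_0I=B\Gamma-\Sigma$$

is a function, and $\hat k=i\xi P-I$.

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Put $\chi_\mu(\tau)=\chi(\mu\tau)$ and

$$k_1=\chi_\mu k+\chi_\mu'\Gamma,\qquad\Sigma_1=\chi_\mu\Sigma-\chi_\mu'\Gamma,\qquad Z(\cdot,p)=k_1*e.$$

Then $k_1=B\chi_\mu\Gamma-\Sigma_1$ and $(\chi_\mu\Gamma)'=\delta_0I+k_1$. Differentiating the first identity and convolving with $e$, we obtain

$$\partial_tZ=B(e+Z)-\Sigma_1'*e,\qquad \Sigma_1'=\chi_\mu\Sigma'+\chi_\mu'\Sigma-\chi_\mu''\Gamma-\chi_\mu'k. \tag{12}$$

Both this expression for $\partial_tZ$ and $\partial_pZ=(\partial_pk_1)*e$ are continuous in $(t,p)$. Thus $Z$ is $C^1$.

**Step 2: the last two estimates.** Assume (10) and put $\nu=|\xi|+\mu$. Every singular value $s$ of $T$ satisfies $s+\mu\ge\nu/(\Lambda+1)$. Hence

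$$|S|\le C\nu^{-2},\qquad|P|\le C\nu^{-1},\qquad|PT|\le1.$$

Let $\partial$ denote differentiation with respect to $\xi$, $\mu$ or an entry of $B$. Then

$$\partial P=(\partial T^*)S-P(\partial T)P-PT(\partial T^*)S-2\mu(\partial\mu)PS,$$

so $|\partial P|\le C\nu^{-2}$. In particular,

$$|\hat k|\le C,\qquad|\partial\hat k|\le C\nu^{-1}. \tag{13}$$

Plancherel's theorem now gives

$$\|\Gamma\|_2+\|\tau k\|_2+\|\partial_pk\|_2\le C\mu^{-1/2},\qquad\|\partial_p\Gamma\|_2\le C\mu^{-3/2},\qquad\mu\|\Sigma\|_2+\|\Sigma'\|_2\le C\mu^{3/2}.$$

The cutoff satisfies

$$|\chi_\mu'|\le C\min(\mu,\mu^2|\tau|),\quad|\chi_\mu''|\le C\mu^2,\quad|\partial_\mu\chi_\mu|\le C|\tau|,\quad|\partial_\mu\chi_\mu'|\le C.$$

It follows that $\|\partial_pk_1\|_2\le C\mu^{-1/2}$ and $\|\Sigma_1'\|_2\le C\mu^{3/2}$. Both kernels vanish for $|\tau|\ge1/\mu$. The Cauchy-Schwarz inequality and (12) give the last two estimates in (11).

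**Step 3: the first estimate.** The Fourier transforms of $k$ and $(\tau k)'$ are $\hat k$ and $-\xi\,\partial_\xi\hat k$. They are bounded by (13). Their entries are rational, vanish at infinity, and have denominators of degree at most $4n$. Lemma 4 gives $\|k\|_1+\|(\tau k)'\|_1\le C$, and hence

$$\int_{s\ne0}|s||k'(s)|\,ds\le C.$$

For $\tau\ne0$ we have $|k(\tau)|\le\int_{|s|>|\tau|}|k'(s)|\,ds$. Since $1/\mu\le t/2$,

$$|(\chi_\mu k)*e(t)|\le\int_{s\neq0}|k'(s)|\int_{|\tau|\le\min(|s|,1/\mu)}|e(t-\tau)|\,d\tau\,ds\le Ce^*(t).$$

Finally, $|(\chi_\mu'\Gamma)*e(t)|\le C\mu\,\kappa(t,1/\mu)\le Ce^*(t)$ by (8). $\square$

**Theorem 6 (Change of unknown).** *Assume (H). Let $u$ be a bounded solution of (7), with $e(t)\to0$. For every $\eta>0$ there are $t_0,C>0$ and a bounded, locally absolutely continuous curve $w$ on $[t_0,\infty)$ such that*

$$|u-w|\le Ce^*,\qquad|w'-G(w)|\le\eta|G(w)|+C\Big((e^*)^2+\frac{e^*}t+|r|\Big)\quad\text{a.e.} \tag{14}$$

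*Proof.* Let $\mathcal K\subset\Omega$ be a compact neighborhood of the closure of the range of $u$, and apply Lemma 3 to it. Then multiply $G$ by a cutoff equal to $1$ near $\mathcal K$. For the rest of the proof, $G$ is defined on $\mathbb R^n$ and $DG$ is globally Lipschitz.

**Step 1: a scale in space.** Put

$$d(x)=\min_{x'\in\mathcal K}\big(|x-x'|+|G(x')|^{1/2}\big).$$

This function is $1$-Lipschitz, and $d^2\le|G|$ on $\mathcal K$. Use Lemma 3 at a minimizing point $x'$, together with the Lipschitz bound for $DG$. We find a constant $\Lambda$ such that (10) holds for $B=DG(x)$, for every $x\in\mathbb R^n$ and every $\mu>d(x)$.

**Step 2: a scale in time.** Let $\delta\in(0,1)$, to be chosen later. Until then, constants do not depend on $\delta$. For $t>0$ put

$$\ell(t)=\max\{R\in(0,t/2]:\kappa(t,R)\le\delta\},\qquad\rho=1/\ell,\qquad\bar\kappa(t)=\kappa(t,\ell(t))\le\delta.$$

This choice is modeled on the critical radius of a Schrödinger potential [16].

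If $|t'-t|<\ell(t)$, the radius $\ell(t)-|t'-t|$ is allowed in the definition of $\ell(t')$. So $\ell$ is $1$-Lipschitz, and $|\rho'|\le\rho^2$ almost everywhere. By (8), $\bar\kappa\rho\le\sqrt2e^*$. Either $\rho=2/t$, or $\bar\kappa=\delta$ and then $\rho\le\sqrt2e^*/\delta$. In both cases,

$$\bar\kappa\rho^2\le\frac2\delta(e^*)^2+\frac{3e^*}t. \tag{15}$$

**Step 3: the new unknown.** Put $p(t,x)=(DG(x),\,d(x)+\rho(t))$. At this parameter, $1/\mu\le\ell(t)\le t/2$. Thus (11) holds there, with $\bar\kappa(t)$ in place of $\kappa(t,1/\mu)$. By the chain rule along segments, $x\mapsto Z(t,p(t,x))$ is $C\delta$-Lipschitz on $\mathbb R^n$. If $C\delta\le1/2$, the equation

$$w+Z(t,p(t,w))=u(t)-e(t) \tag{16}$$

has a unique solution $w=w(t)$.

By (8) and (11), $|u-w|=|e+Z|\le Ce^*$. This tends to zero, so $w(t)\in\mathcal K$ for $t\ge t_0$, say. The map $(t,x)\mapsto Z(t,p(t,x))$ is locally Lipschitz. Subtracting (16) at two times and using the contraction bound shows that $w$ is locally absolutely continuous.

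**Step 4: its equation.** The curve $p(t)=p(t,w(t))$ satisfies $|p'|\le C|w'|+\rho^2$. Differentiating (16) gives

$$w'=G(u)+r-\partial_tZ-\partial_pZ\cdot p'.$$

Taylor's formula gives $G(u)=G(w)+DG(w)(e+Z)+O((e^*)^2)$. By (11), the linear term cancels $\partial_tZ$ up to an error $C\bar\kappa\mu^2$, and $\mu^2\le2|G(w)|+2\rho^2$. Therefore

$$|w'-G(w)|\le C\delta\big(|G(w)|+|w'|\big)+C\bar\kappa\rho^2+C(e^*)^2+|r|.$$

We use $|w'|\le|w'-G(w)|+|G(w)|$, fix $\delta$ small in terms of $\eta$, and apply (15). This proves (14). $\square$

The next lemma is a variant of the convergence arguments in [11, 18]. Unlike [18, Theorem 5], it needs no relation between $\Theta$ and the error term.

**Lemma 7.** *Assume (3). Let $w$ be a bounded, locally absolutely continuous curve with*

$$|w'-G(w)|\le\frac\alpha2|G(w)|+h\quad\text{a.e.},\qquad h\in\mathcal H. \tag{17}$$

*Then $w$ satisfies the weak angle condition for large $t$. If $F$ satisfies (4) at some $a\in\omega[w]$, then $w$ has finite length, $w(t)\to a$ and $G(a)=0$.*

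*Proof.* We restrict to a half-line on which $h\in L^1\cap L^2$. Put $D=|G(w)|+h$, so that $|w'|\le2D$ and $|\nabla F(w)|\le\beta D$. By (3), (17) and Young's inequality,

$$\frac d{dt}F(w)\le-\frac{\alpha}{2\beta}|G(w)|^2+\beta h|G(w)|\le-cD^2+C_1h^2.$$

This and (17) give (5), with $M=C_1\int_t^\infty h^2$ and $N=\int_t^\infty h$. The function $E=F(w)-F(a)+M$ satisfies

$$E'\le-cD^2, \tag{18}$$

and it decreases to $0$ because $a\in\omega[w]$.

Let $A=\{t:E(t)\le2M(t)\}$. If $A$ meets $I_j$, integrate (18) from the first point of $A\cap I_j$. This gives $\int_{A\cap I_j}D^2\le CM(2^j)$. Summing over large $j$, we get

$$\sum_j\int_{A\cap I_j}D\le C\sum_j2^{j/2}\sum_{i\ge j}\|h\|_{L^2(I_i)}\le C\sum_i2^{i/2}\|h\|_{L^2(I_i)}<\infty.$$

If $t\notin A$, then $F(w)-F(a)>E/2>0$. If moreover $w(t)\in B(a,\sigma)$, then (4) gives

$$\beta D\ge\Theta(E/2), \tag{19}$$

and so $-\frac d{dt}\Phi(E/2)\ge cD$ by (18). The function $\Phi(E/2)$ is non-increasing. Hence, on any interval $[t_1,t_2]$ during which $w$ stays in $B(a,\sigma)$,

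$$\int_{t_1}^{t_2}|w'|\le2\int_{t_1}^{t_2}D\le C\,\Phi(E(t_1)/2)+2\int_{A\cap[t_1,\infty)}D.$$

Choose $t_1$ such that the right side and $|w(t_1)-a|$ are both less than $\sigma/3$. Then $w$ never leaves $B(a,\sigma)$ after $t_1$, and $D$ is integrable. So $w$ has finite length and converges to $a$. Since $|G(w)|$ is integrable, $G(a)=0$. $\square$

**Theorem 8 (Convergence result).** *Assume (H). Let $u$ be a bounded solution of (7), and suppose that $F$ satisfies a Kurdyka-Łojasiewicz inequality at some $a\in\omega[u]$. If*

$$e(t)\to0,\qquad|e|^2\in\mathcal H,\qquad|r|\in\mathcal H, \tag{20}$$

*then $u(t)\to a$ and $G(a)=0$. The condition on $r$ may be weakened to*

$$|r|\le h_0+h_0^{1/2}|G(u)|\quad\text{for some }h_0\in\mathcal H. \tag{21}$$

*Proof.* On $I_j$, the function $(e^*)^2$ is bounded by the Hardy-Littlewood maximal function of $|e|^2\mathbf 1_{I_{j-1}\cup I_j\cup I_{j+1}}$. The maximal operator is bounded on $L^2(\mathbb R)$, so $(e^*)^2\in\mathcal H$. Since $e^*/t\le(e^*)^2+t^{-2}$, we also have $e^*/t\in\mathcal H$.

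Let $w$ be given by Theorem 6 with $\eta=\alpha/4$. We have $|G(u)|\le|G(w)|+Ce^*$, and $G(w)$ is bounded. By (21) and Young's inequality, the term $C|r|$ in (14) is at most

$$\frac\alpha4|G(w)|+C'\big(h_0+(e^*)^2\big).$$

Thus $w$ satisfies (17). Since $u-w\to0$, we have $a\in\omega[w]$, and Lemma 7 applies. $\square$

**Theorem 9 (Convergence rates).** *In Theorem 8, suppose that $F$ satisfies a Łojasiewicz inequality with exponent $\theta$ at $a$. Suppose also that $e(t)=O(t^{-\gamma})$ and $r(t)=O(t^{-1-\lambda})$, with $\gamma>1/2$ and $\lambda>0$. Then*

$$|u(t)-a|=O(t^{-q}),\qquad q=\min\Big\{\gamma,\ 2\gamma-1,\ \lambda,\ \frac\theta{1-2\theta}\Big\},$$

*where the last entry is omitted if $\theta=1/2$.*

*Proof.* Put $q_0=\min\{\gamma,2\gamma-1,\lambda\}$. By (14), we may take $h=Ct^{-1-q_0}$ in Lemma 7, whose notation we keep. Let $t$ be large.

If $[t/2,t]$ meets $A$, then $E(t)\le2M(t/2)\le Ct^{-1-2q_0}$. Otherwise (18) and (19) give $E'\le-cE^{2-2\theta}$ on $[t/2,t]$. In that case $E(t)\le Ct^{-1/(1-2\theta)}$ if $\theta<1/2$, and $E(t)\le C\exp(-ct)$ if $\theta=1/2$.

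In all cases $E(t)\le Ct^{-1-2q}$. By (18),

$$\int_t^{2t}|w'|\le C(tE(t))^{1/2}\le Ct^{-q}.$$

Summing over dyadic intervals gives $|w(t)-a|\le Ct^{-q}$. We conclude with $|u-w|\le Ct^{-\gamma}$. $\square$

**Remark.** These theorems apply to $x''+x'+\nabla V(x)=g(t)$, with $V$ real analytic on $\mathbb R^n$ and $(x,x')$ bounded. Indeed, take

$$G(x,v)=(v,-v-\nabla V(x)),\qquad F(x,v)=V(x)+\tfrac12|v|^2+\epsilon\langle\nabla V(x),v\rangle.$$

On a given ball and for small $\epsilon>0$, we have $\langle G,-\nabla F\rangle\ge c(|v|+|\nabla V|)^2$ and $|G|+|\nabla F|\le C(|v|+|\nabla V|)$. This gives (3), and Theorem 1 gives (4).

## 4. Applications and optimality

To include rough forcing, we write (1) in integral form, with a continuous path $W$ in place of a primitive of $g$:

$$u(t)=u(0)+\int_0^tG(u(s))\,ds+W(t)-W(0). \tag{22}$$

Call $W$ *admissible* if $W(t)=\text{const}+e(t)+\int_0^tr$, with $e$ and $r$ as in (20). Then (22) implies (7). By Theorem 8, an admissible forcing makes every bounded solution converge, for every system satisfying (H) whose Lyapunov function satisfies (4) at each point.

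**Corollary 10.** *The path $W$ is admissible in each of the following cases.*

*(a) $W$ has a limit $W_\infty$ and $|W-W_\infty|^2\in\mathcal H$. This holds if $|W-W_\infty|$ has a non-increasing square integrable majorant.*

*(b) Each $I_j$ can be divided into finitely many intervals $J$ so that, with $o_J=\operatorname{diam}W(J)$,*

$$\sum_j(2^jV_j)^{1/2}<\infty,\qquad V_j:=\sum_{J\subset I_j}\big(|J|\,o_J^4+|J|^{-1}o_J^2\big).$$

*(c) $W=\int_0^tg$, with $\int_0^\infty(1+t)^{1/3}|g(t)|\,dt<\infty$.*

*(d) Almost surely, if $W=\int_0^t\varsigma_s\,db_s$, where $b$ is a Brownian motion, $\varsigma$ is a progressive matrix process, and $|\varsigma_t|\le\varepsilon(t)$ for a deterministic non-increasing $\varepsilon$ with $\int_0^\infty\varepsilon^{4/3}<\infty$.*

*Proof.* (a) Take $e=W-W_\infty$ and $r=0$.

(b) Let $\overline W$ interpolate $W$ linearly on $[0,1]$ and on each $J$. Take $e=W-\overline W$ and $r=\overline W'$. On $J$ we have $|e|\le o_J$ and $|r|\le o_J/|J|$, so $|e|^2,|r|\in\mathcal H$. Also $2o_J^3\le V_j\to0$, so $e\to0$.

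(c) Put $a_j=\int_{I_j}|g|$. Divide $I_j$ into $\lfloor2^ja_j\rfloor+1$ intervals of equal length $\tau$. Then $\tau a_j\le1$, $1/\tau\le a_j+2^{-j}$ and $\sum_Jo_J\le a_j$. Hence $2^jV_j\le2(2^{j/3}a_j)^3+a_j^2$. Since $\sum_j2^{j/3}a_j<\infty$, (b) applies.

(d) Put $\varepsilon_j=\varepsilon(2^j)$. Divide $I_j$ into $\lfloor2^j\varepsilon_j^{2/3}\rfloor+1$ intervals of equal length $\tau$. The Burkholder-Davis-Gundy inequality gives $\mathbb E\,o_J^2\le C\varepsilon_j^2\tau$ and $\mathbb E\,o_J^4\le C\varepsilon_j^4\tau^2$. Thus

$$\mathbb EV_j\le C2^j\big(\varepsilon_j^4\tau^2+\varepsilon_j^2/\tau\big)\le C\big(2^j\varepsilon_j^{8/3}+\varepsilon_j^2\big).$$

It follows that $\mathbb E(2^jV_j)^{1/2}\le C(2^j\varepsilon_j^{4/3}+2^{j/2}\varepsilon_j)$. The first term is summable by hypothesis. So is the second, because $\varepsilon_j=O(2^{-3j/4})$. Hence (b) holds almost surely. $\square$

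Condition (21) also allows perturbations that depend on the state.

**Corollary 11.** *Assume (H), and (4) at every point. Let $Q\in C^1(\mathbb R\times\Omega,\mathbb R^n)$ be periodic in $t$, with zero mean for each $x$. If $\gamma>1/2$, every bounded solution of $u'=G(u)+(1+t)^{-\gamma}Q(t,u)$ converges.*

*Proof.* The function $Q_1(t,x)=\int_0^tQ(s,x)\,ds$ is $C^1$ and periodic in $t$. Put $e(t)=(1+t)^{-\gamma}Q_1(t,u(t))$. Then (7) holds with

$$|r|\le C\big(t^{-\gamma}|G(u)|+t^{-2\gamma}+t^{-\gamma-1}\big).$$

So (21) holds with $h_0=C'(t^{-2\gamma}+t^{-\gamma-1})$. $\square$

We now show that the condition on the majorant in Corollary 10(a) cannot be weakened, even for a polynomial gradient flow.

**Theorem 12 (Optimality).** *Let $F(u)=\frac14(|u|^2-1)^2$ on $\mathbb R^2$, and $G=-\nabla F$. Let $\varepsilon:\mathbb R^+\to\mathbb R^+$ decrease to zero, with $\int_0^\infty\varepsilon^2=\infty$. There is a smooth $g$ with*

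$$|g(t)|+\Big|\int_t^\infty g\Big|\le\varepsilon(t)$$

*for which (1) has a bounded solution whose $\omega$-limit set is the unit circle.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $G(u)=(1-|u|^2)u$. Fix a nonzero real function $\psi\in C_c^\infty(0,1)$ and a small $c>0$. Put

$$\varrho(t)=1+c\sum_{j\ge0}\varepsilon(j+1)\psi(t-j),\qquad\phi(t)=\int_0^t(\varrho')^2,\qquad v=\varrho\exp(i\phi).$$

Then $v'=\varrho'(1+i\varrho\varrho')\exp(i\phi)$. By the inverse function theorem, there is a smooth function $R(t)$ close to $1$ with $R(1-R^2)=\varrho'|1+i\varrho\varrho'|$. Define

$$u=R\,\frac{1+i\varrho\varrho'}{|1+i\varrho\varrho'|}\exp(i\phi),\qquad e=u-v,\qquad g=e'.$$

We have $G(u)=v'$, so $u$ solves (1).

The function $e\exp(-i\phi)$ is a smooth function of $(\varrho-1,\varrho')$ that vanishes at the origin. Hence, for small $c$,

$$|e|+|e'|\le C\big(|\varrho-1|+|\varrho'|+|\varrho''|\big)\le\varepsilon.$$

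In particular $\int_t^\infty g=-e(t)$. Finally, $u-\exp(i\phi)\to0$, and $\phi\to\infty$ because $\sum_j\varepsilon(j)^2=\infty$. $\square$

**Remark.** The same construction with $\varepsilon=(1+t)^{-\gamma}$ and $1/2<\gamma\le1$ gives a convergent solution of infinite length. At integer times, its distance to the limit is of exact order $t^{1-2\gamma}$. So the exponent $2\gamma-1$ in Theorem 9 is attained.

We turn to an individual forcing. Given $W$, let $y$ solve

$$y(t)=W(t)-\int_0^t|y|y\,ds, \tag{23}$$

which is $y'+|y|y=g$ when $W'=g$. The difference $v=y-W$ solves $v'=-|v+W|(v+W)$ with $v(0)=0$. Its norm does not increase when $|v|\ge|W|$. Thus $y$ is unique and global, and it is bounded whenever $W$ is.

**Theorem 13 (Test equation).** *Let $W$ be continuous, and let $y$ solve (23).*

*(i) If $y(t)\to0$ and $|y|^2\in\mathcal H$, then $W$ is admissible.*

*(ii) There is a system in dimension $n+2$, independent of $W$, which satisfies (H) and a Łojasiewicz inequality at every point, and has the following property. If $y$ is bounded and all bounded solutions of this system forced by $(W,0)$ converge, then $y(t)\to0$ and $\int_0^\infty|y|^2<\infty$.*

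*Proof.* For (i), take $e=y$ and $r=|y|y$.

For (ii), let $\Omega=\{(x,z)\in\mathbb R^n\times\mathbb C:|z|<2\}$ and

$$G(x,z)=\big(-|x|x,\ i|x|^2z\big),\qquad F(x,z)=\tfrac13|x|^3. \tag{24}$$

The derivative of $G$ is locally Lipschitz. We have

$$|\nabla F|=|x|^2,\qquad|x|^2\le|G|\le\sqrt5\,|x|^2,\qquad\langle G,-\nabla F\rangle=|x|^4.$$

So (H) holds, and so does the Łojasiewicz inequality with exponent $1/3$. The curve $\big(y(t),\exp(i\int_0^t|y|^2)\big)$ is a bounded solution of the forced system. If it converges, then $\int_0^\infty|y|^2<\infty$, and the limit of $y$ must be $0$. $\square$

The conditions in (i) and (ii) differ only in that $\mathcal H$ is smaller than $L^1$. They coincide when the quadratic mean of $|y|^2$ on $I_j$ is at most a fixed multiple of its mean. We do not close this gap for general $W$.

**Corollary 14.** *Let $n=1$ and $W(t)=\int_0^t(1+s)^{-3/4}db_s$, where $b$ is a Brownian motion. Almost surely, system (24) forced by $(W,0)$ has a bounded solution that does not converge. Thus the range $\gamma>3/4$ given by Corollary 10(d) for $\varepsilon=(1+t)^{-\gamma}$ is optimal in our class of systems.*

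*Proof.* The martingale $W$ is bounded in $L^2$, so $W$ and $y$ are almost surely bounded. By Theorem 13, it suffices to prove that $\int_0^\infty y^2=\infty$ almost surely.

For $j\ge1$, let $\phi_j$ be the tent function of height $1$ on $J_j=[j^2,(j+1)^2]$, and put $Y_j=\int_{J_j}y^2$. The variables $X_j=\int\phi_j\,dW$ are independent centered Gaussians, with variance comparable to $j^{-2}$. By (23) and integration by parts,

$$|X_j|=\Big|-\int\phi_j'\,y+\int\phi_j|y|y\Big|\le Cj^{-1/2}Y_j^{1/2}+Y_j.$$

Hence $Y_j\ge c/j$ on the event $A_j=\{|X_j|\ge1/j\}$. These events are independent, and their probabilities are bounded below. The series $\sum_j(\mathbf 1_{A_j}-\mathbb P(A_j))/j$ converges almost surely, since its terms have summable variances. Therefore $\sum_j\mathbf 1_{A_j}/j=\infty$ and $\sum_jY_j=\infty$ almost surely. $\square$

**Remark.** Hölder continuity of $DG$ is not enough in Theorem 8. For $0<s<1$, take

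$$G(x,z)=(-x,\ i|x|^{1+s}z),\qquad F(x,z)=x^2/2$$

on a large ball of $\mathbb R\times\mathbb C$. Then $G\in C^{1,s}$, and (3) and (4) hold. Put $\gamma=1/(1+s)>1/2$ and $x(t)=\frac d{dt}\big((1+t)^{-\gamma}\sin t\big)$. The forcing $g=(x'+x,0)$ has a primitive that is $O(t^{-\gamma})$. Yet the bounded solution $\big(x,\exp(i\int_0^t|x|^{1+s})\big)$ does not converge, because $\int_0^\infty|x|^{1+s}=\infty$.
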